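\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\SoftMax}{SoftMax}
\DeclareMathOperator{\SoftPlus}{SoftPlus}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{Layer normalization creates new splines}
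\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $\ReLU$-transformer without layer normalization is a semialgebraic spline, and it is now known that not every semialgebraic spline arises this way. We show that restoring the normalization layers changes which splines can be computed exactly, for a reason that comes from Galois theory. There is a piecewise cubic function of $25$ variables that is computed by a $\ReLU$-encoder with one normalization layer, but by no network built from arithmetic, $\ReLU$, $\SoftMax$, and meromorphic activations, and by no network built from arithmetic, $\ReLU$, $\SoftMax$, and $\SoftPlus$. For every $k$ there is a spline in $12\cdot 2^k+1$ variables that needs exactly $k$ normalization layers, however many other layers are allowed. Normalization here has the usual positive stabilizing constant, and our constructions place it inside a residual branch. These results come from one construction, which encodes an algebraic function in a spline so that computing the spline requires that function. In the other direction, a spline computed with arbitrary analytic components is locally a max--min of algebraic functions, and in at most three variables it is a $\ReLU$-encoder without normalization. We also prove the Pierce--Birkhoff conjecture on compact sets, in every dimension, for partitions that are locally hyperplane arrangements in analytic coordinates.
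\end{abstract}
\maketitle

Lai, Lim, and Liu \cite{LLL} set up a dictionary between transformers \cite{Vaswani} and splines. With $\ReLU$-activated attention, a transformer is a continuous piecewise polynomial function, and every max--min of polynomials is a transformer. The Pierce--Birkhoff conjecture would have made the dictionary complete. Lai and Lim \cite{LL} proved the conjecture for hyperplane partitions, and Lai, Lim, and Ren \cite{LLR} disproved it in general.

All of this concerns \emph{pure} transformers, from which layer normalization \cite{Ba} has been removed. In \cite{LLL} it is set aside as a standardization step that falls outside the spline framework and is not critical. This seems safe. Normalization divides by a square root, and it is hard to see how a square root could help when the function to be computed is piecewise polynomial.

We will show that it does help. Let $\mathcal{S}$ be the class of semialgebraic splines in any number of variables. Let $\mathcal{T}_k \subseteq \mathcal{S}$ consist of those computed exactly by a $\ReLU$-encoder with at most $k$ normalization layers, as defined in Section~\ref{sec:norm}, so that $\mathcal{T}_0$ is the class of pure transformers. Let $\mathcal{N} \subseteq \mathcal{S}$ consist of those that are, near every point, a max--min of Nash (i.e., algebraic and analytic) functions. The known inclusion $\mathcal{T}_0 \subsetneq \mathcal{S}$ refines to
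\begin{equation}\label{eq:chain}
\mathcal{T}_0 \subsetneq \mathcal{T}_1 \subsetneq \mathcal{T}_2 \subsetneq \dots \subsetneq \bigcup_{k \ge 0} \mathcal{T}_k \subsetneq \mathcal{N} \subsetneq \mathcal{S}.
\end{equation}
Our lower bounds put no limit on width, heads, tokens, or the number of other layers. They persist if one adds $\SoftMax$ attention and any activations that are meromorphic on $\C$, such as $\tanh$, GELU, and SiLU. The spline separating $\mathcal{T}_0$ from $\mathcal{T}_1$ is also out of reach of $\SoftMax$ combined with $\SoftPlus$, the two smoothings discussed in \cite{LLL}.

\subsection{Understanding normalization via monodromy}

Our main contribution is a way to encode an algebraic function $\varphi(u)$ in a spline $f_\varphi(u,x)$. The pieces of $f_\varphi$ are polynomials and do not involve $\varphi$. Yet $\varphi$ suffices to assemble them using arithmetic and $\ReLU$ (Theorem~\ref{thm:upper}), and any expression of $f_\varphi$ as a max--min of analytic functions has $\varphi$ in the field generated by its Taylor coefficients (Theorem~\ref{thm:lower}). So an architecture that computes $f_\varphi$ must be able to reproduce the branching of $\varphi$ in the complex plane. A normalization layer supplies one level of branching, and $\SoftMax$ supplies none.

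Two ingredients are borrowed. The first is the device of \cite{LLR}: a pair of symmetric matrices whose product is nearly scalar, the sign of a determinant, and two arcs that quadratic polynomials cannot tell apart. Their matrices are $5 \times 5$, and the sign is then invisible to all analytic functions. Ours are $3 \times 3$, and the sign is visible in the $2 \times 2$ minors. The new idea is to hide these minors behind their Galois conjugates. The second ingredient is the monodromy method of Arnold and Khovanskii \cite{Kho}. Galois conjugates have been used to obstruct rational representations before, notably for sums of squares by Scheiderer \cite{Sch}. Earlier work on the expressive power of normalization, such as \cite{Ni}, concerns approximation, whereas all results here concern exact representation.

Section~\ref{sec:limits} marks out the limits of the phenomenon. Analytic components of any kind compute only splines in $\mathcal{N}$, and they add no splines in three or fewer variables. On compact sets they also add nothing for partitions that are locally hyperplane arrangements in analytic coordinates, since all such splines are already pure transformers there. On compact sets, this extends the theorem of \cite{LL} to curved walls.

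\section{Mathematical description of the normalized transformer}

\subsection{Notations}

We write $y^+ = \ReLU(y) = \max(y,0)$ and $\SoftPlus(y) = \log(1+e^y)$. For a vector, matrix, or tuple of matrices, $\lVert \,\cdot\, \rVert$ is the largest absolute value of an entry. Thus $\lVert MN \rVert \le 3 \lVert M \rVert \lVert N \rVert$ for $3 \times 3$ matrices. The adjugate of $M$ is $\adj M$. A function is \emph{max-definable} if it is generated from polynomials by sums, products, and maxima. Equivalently it is a max--min of finitely many polynomials \cite{HI}.

\subsection{Pure encoder}\label{sec:pure}

We follow \cite{LLL}. The input is a matrix $X$ whose columns are the tokens. An attention head is a map
\[
X \mapsto V(X) \ReLU\bigl(K(X)^\tp Q(X)\bigr),
\]
where each of $Q,K,V$ is left multiplication by a weight matrix followed by addition of a bias matrix. An \emph{encoder block} stacks several heads and applies a feed forward $\ReLU$-network to each column. A \emph{pure encoder} is a composition of encoder blocks. The pure encoders are exactly the max-definable maps $\R^{n \times p} \to \R^{r \times p}$ \cite[Theorem~3.8]{LLL}.

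For one token this is elementary. A head can output $y z^+$ for any two coordinates or constants $y,z$, and $yz = yz^+ - y(-z)^+$. Hence a formula in sums, products, and maxima with constants in a field $\Bbbk \subseteq \R$ is computed by a pure encoder with weights in $\Bbbk$.

We say that an encoder \emph{computes} a scalar function if, with the variables placed in the input matrix and the remaining entries fixed, one entry of the output equals that function.

\subsection{Layer normalization}\label{sec:norm}

Fix $\varepsilon > 0$. For $v \in \R^d$ with mean $\bar v$ and variance $\var v$, let
\[
\LN(v) \coloneqq \frac{v - \bar v \mathbf{1}}{\sqrt{\varepsilon + \var v}},
\]
applied columnwise to matrices. A \emph{normalized block} is a map $X \mapsto X + \beta(\LN(X))$ with $\beta$ an encoder block. This is the pre-normalization arrangement \cite{Xiong}. An \emph{encoder with $k$ normalization layers} is a composition of $k$ normalized blocks and any number of encoder blocks, in any order.

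\subsection{Networks}

Our lower bounds hold in a much larger model. A \emph{network} is a finite acyclic circuit whose nodes are input variables, real constants, sums, products, $\ReLU$, and \emph{analytic gates}. An analytic gate is a real analytic function on an open subset of $\R$. The network is \emph{regular} at a point if, at that input, every analytic gate is evaluated inside its domain. When we say that a network computes a function near a point, regularity at the point is always understood.

A gate is \emph{single-valued} if it is the restriction of a meromorphic function on $\C$. Examples are $1/y$, $e^y$, $\tanh$, the sigmoid, GELU, and SiLU. The \emph{branched} gates are $\log y$ and the powers $y^c$, $c \in \R \setminus \mathbb{Z}$, on $(0,\infty)$. A network is \emph{standard} if all its analytic gates are of these two kinds. Its \emph{branching depth} is the largest number of branched gates on a directed path.

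So $\SoftMax$ uses only single-valued gates, while a layer of $\LN$ or of $\SoftPlus$ adds at most one to the branching depth. In particular, a transformer with $\ReLU$ or $\SoftMax$ attention, $\ReLU$ or single-valued activations, and $k$ normalization layers placed anywhere is a standard network of branching depth at most $k$.

\begin{lemma}[Local max--min form]\label{lem:form}
Near a point where it is regular, a network equals $\max_i \min_j F_{ij}$ for finitely many analytic germs $F_{ij}$. Each $F_{ij}$ is computed by a regular network without $\ReLU$ that uses the same kinds of analytic gates, has no larger branching depth, and has its constants in the field generated by the original constants.
\end{lemma}
\begin{proof}
We argue node by node. By distributivity, sums, negatives, and maxima of max--min expressions are max--min expressions, whose germs are sums or negatives of the given ones. Let $v = \max_i \min_j F_{ij}$ have value $c$ at the point and let $\sigma$ be analytic at $c$. Delete the rows whose minimum at the point is less than $c$, and then the entries whose value is greater than $c$. This does not change the germ of $v$, and now every $F_{ij}$ has value $c$. For a large integer $M$ the function $\sigma(y) + My$ is increasing near $c$, so
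\[
\sigma(v) = \max_i \min_j \bigl(\sigma(F_{ij}) + M F_{ij}\bigr) - M v.
\]
Products follow from the case $\sigma(y) = y^2$ and the identity $4yz = (y+z)^2 - (y-z)^2$.
\end{proof}

\section{Splines}

\subsection{Semialgebraic splines}

Polynomials $\pi_1,\dots,\pi_b$ partition $\R^n$ into the sets on which the vector $(\sgn \pi_1,\dots,\sgn \pi_b)$ is constant. A \emph{semialgebraic spline}, or just \emph{spline}, is a continuous function that agrees with a polynomial on each set of some such partition. These polynomials are its \emph{pieces}.

The Pierce--Birkhoff conjecture asserted that every spline is max-definable. It holds for $n \le 2$ \cite{Mahe}, and there one may keep the coefficients in any ordered field over which the spline is defined \cite{Delzell}. It fails for $n = 30$ \cite{LLR}, where examples down to $n = 5$ are also reported.

\subsection{Algebraic functions}

\begin{definition}[Admissible function]
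An \emph{admissible function} of degree $q$ is a real analytic function $\varphi$ on a neighborhood of $[-1,1]$, together with a polynomial $m(u,w) \in \R[u,w]$ that is monic of degree $q$ in $w$, such that $m(u,\varphi(u)) = 0$ and $m(0,w)$ has distinct complex roots.
\end{definition}

Every real algebraic function becomes admissible after an affine change of $u$ and multiplication by a polynomial. Near $u = 0$ the roots of $m$ are holomorphic germs $\varphi = \varphi_1, \varphi_2,\dots,\varphi_q$. The \emph{monodromy group} of $\varphi$ is the group of permutations of its branches induced by analytic continuation along loops. It acts faithfully and transitively on the branches.

\subsection{The spline of an algebraic function}

Let $\varphi$ be admissible. Our variables are $u \in \R$ and a tuple
\[
x = (A_0,\dots,A_{q-1},B_0,\dots,B_{q-1}) \in \R^{12q}
\]
of real symmetric $3 \times 3$ matrices. Define polynomial matrices $P_0,\dots,P_{q-1}$ in $(u,x)$ by
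\begin{equation}\label{eq:P}
\Bigl(\sum_{i=0}^{q-1} w^i A_i\Bigr)\Bigl(\sum_{i=0}^{q-1} w^i B_i\Bigr) \equiv \sum_{i=0}^{q-1} w^i P_i \pmod{m(u,w)},
\end{equation}
and let $t$ be the $(1,1)$ entry of $P_0$. Fix an integer $L$ with $L \ge \sum_{i<q} \lvert \varphi(u) \rvert^i$ on $[-1,1]$. Set
\[
h \coloneqq \min\bigl(t - 40 L \lVert (P_0 - tI, P_1,\dots,P_{q-1}) \rVert, \; 1 - \lvert u \rvert, \; 1 - \lVert x \rVert\bigr),
\]
a max-definable function with $h \le t$. For $\lvert u \rvert \le 1$ write
\[
\sA \coloneqq \sum_{i=0}^{q-1} \varphi(u)^i A_i, \qquad \sB \coloneqq \sum_{i=0}^{q-1} \varphi(u)^i B_i.
\]

\begin{definition}
The function $f_\varphi : \R^{12q+1} \to \R$ is given by
\[
f_\varphi(u,x) \coloneqq
\begin{cases}
h(u,x) & \text{if } h(u,x) > 0 \text{ and } \det \sA > 0,\\
0 & \text{otherwise}.
\end{cases}
\]
\end{definition}

Putting $w = \varphi(u)$ in \eqref{eq:P}, we see that wherever $h > 0$,
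\begin{equation}\label{eq:near}
\sA \sB = t(I + E), \qquad t > 0, \qquad \lVert E \rVert \le \tfrac{1}{40}, \qquad \lVert \sA \rVert, \lVert \sB \rVert \le L.
\end{equation}
There $\det(I+E) > 0$, so $\det \sA$ and $\det \sB$ are nonzero and have the same, locally constant, sign. Hence $f_\varphi$ is continuous. As $\varphi$ is semialgebraic on $[-1,1]$, the function $f_\varphi$ is a compactly supported spline.

The first example is $\varphi(u) = (u + \sqrt{u^2+4})/2$ with $m = w^2 - uw - 1$ and $L = 3$. Here
\begin{equation}\label{eq:first}
P_0 = A_0B_0 + A_1B_1, \qquad P_1 = A_0B_1 + A_1B_0 + uA_1B_1,
\end{equation}
so $f_\varphi$ has $25$ variables and pieces of degree at most three.

\section{Equivalence of a spline and its algebraic function}

\subsection{The algebraic function yields the spline}

\begin{theorem}[Sufficiency]\label{thm:upper}
Let $\varphi$ be admissible. There is a max-definable function $G(u,x,w)$ such that $f_\varphi(u,x) = G(u,x,\varphi(u))$ for $\lvert u \rvert \le 1$, and $G = 0$ for $\lvert u \rvert \ge 1$. Its formula uses only rational numbers and the coefficients of $m$.
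\end{theorem}
\begin{proof}
For $3 \times 3$ matrices $M,N$, let
\[
\rho(M,N) \coloneqq \max_{i,j,\pm} \min\bigl(\pm M_{ij} - \tfrac12 \lVert M \rVert, \; \pm N_{ij} - \tfrac12 \lVert N \rVert\bigr),
\]
with the same sign in both places. Suppose $M = \kappa(N + N')$ with $\lVert N' \rVert \le \lVert N \rVert/10$. If $\kappa < 0$, then $\pm N_{ij} > \lVert N \rVert/2$ forces $\pm M_{ij} < 0$, so $\rho(M,N) \le 0$. If $\kappa > 0$, choose $i,j,\pm$ with $\pm N_{ij} = \lVert N \rVert$. Then $\pm M_{ij} \ge \frac{9}{11} \lVert M \rVert$, so $\rho(M,N) \ge \frac14 \min(\lVert M \rVert, \lVert N \rVert)$.

Now let $h > 0$. By \eqref{eq:near},
\[
\adj \sA = \frac{\det \sA}{t}\, \sB (I+E)^{-1}, \qquad \adj \sB = \frac{\det \sB}{t}\, (I+E)^{-1} \sA.
\]
The Neumann series gives $\lVert (I+E)^{-1} - I \rVert \le 1/37$, and $3/37 < 1/10$. So the first paragraph applies to both terms of
\[
r \coloneqq \max\bigl(\rho(\adj \sA, \sB), \, \rho(\adj \sB, \sA)\bigr).
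\]
If $\det \sA < 0$, then $r \le 0$. Suppose $\det \sA > 0$. From \eqref{eq:near} we get $\lVert \sA \rVert \lVert \sB \rVert \ge t/4$, so both norms are at least $t/(4L)$. From $\adj \sB \adj \sA = t^2 \adj(I+E)$ we get $\lVert \adj \sA \rVert \lVert \adj \sB \rVert \ge t^2/4$, so one of these norms is at least $t/2$. Thus $16Lr \ge t \ge h$. In all cases
\[
f_\varphi = \min(h, 16Lr)^+ .
\]
Let $G$ be the right-hand side with $\varphi(u)$ replaced by a variable $w$.
\end{proof}

\subsection{The spline yields the algebraic function}

Let $F(u,x)$ be a real analytic germ at the origin. By its \emph{Taylor coefficients} we mean the coefficients of its expansion in powers of $x$. They are analytic germs in $u$.

\begin{theorem}[Necessity]\label{thm:lower}
Let $\varphi$ be admissible, and let $\K$ be a field of meromorphic germs at $u = 0$ with $m \in \K[w]$. Suppose that near the origin $f_\varphi$ is a max--min of finitely many real analytic germs whose Taylor coefficients lie in $\K$. Then $\varphi \in \K$.
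\end{theorem}
\begin{proof}
Suppose $\varphi \notin \K$. Let $\mathbb{L} = \K(\varphi_1,\dots,\varphi_q)$, a Galois extension of $\K$. Its Galois group permutes the indices $1,\dots,q$ and does not fix $1$. For $j = 1,\dots,q$ let
\[
\sA_j \coloneqq \sum_{i=0}^{q-1} \varphi_j^i A_i, \qquad \sB_j \coloneqq \sum_{i=0}^{q-1} \varphi_j^i B_i.
\]
The Vandermonde matrix of the roots is invertible for $u$ near $0$, so these are linear coordinates for $x$ over $\mathbb{L}$, with $\sA_1 = \sA$.

\emph{Step 1: Symmetries of the support.} Let $F$ be one of the given germs, and let $F_n \in \K[x]$ be its homogeneous part of degree $n$ in $x$. For $n = 1,2$, write $F_n$ in the new coordinates and substitute
\begin{equation}\label{eq:sub}
\sA_j = U_j D_j U_j^\tp, \qquad \sB_j = (U_j D_j U_j^\tp)^{-1}, \qquad D_j = \diag(d_{j1},d_{j2},d_{j3}),
\end{equation}
where $U = (U_1,\dots,U_q)$ is a tuple of generic $3 \times 3$ matrices. The result is a Laurent polynomial
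\[
\widetilde F_n = \sum_{\lambda} C_\lambda(u,U)\, d^\lambda,
\]
whose coefficients are regular functions on $\mathrm{GL}_3^q$ over $\mathbb{L}$. An exponent $\lambda = (\lambda_1,\dots,\lambda_q)$ consists of $q$ blocks in $\mathbb{Z}^3$. The support $\Lambda = \{\lambda : C_\lambda \ne 0\}$ has three properties.
\begin{enumerate}[label=\upshape{(\alph*)}, nosep]
\item Every $\lambda \in \Lambda$ has $\sum_{j,l} \lvert \lambda_{jl} \rvert \le 2$, since $\sA_j$ is linear in the $d_{jl}$ and $\sB_j$ is linear in their reciprocals.
\item $\Lambda$ is stable under permutations of the entries in any one block, since permuting the entries of $D_j$ has the same effect as permuting the columns of $U_j$.
\item $\Lambda$ is stable under the permutations of blocks given by the Galois group. Indeed $F_n$ has coefficients in $\K$, so its expression in the new coordinates is unchanged when an automorphism is applied to the coefficients and to the indices $j$ at the same time.
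\end{enumerate}

\emph{Step 2: The dominant terms do not involve $d_{12}$.} Define weights
\[
\omega_1 = (1,0,-1), \qquad \omega_j = (2,0,-2) \quad \text{for } j \ge 2.
\]
Suppose $\Lambda \ne \varnothing$, and let $\lambda \in \Lambda$ attain $\mu \coloneqq \max_\Lambda \langle \omega, \,\cdot\, \rangle$. We claim that $\lambda_{12} = 0$. By (b) and maximality, $\lambda_{11} \ge \lambda_{12} \ge \lambda_{13}$. If $\lambda_{12} \ne 0$, then (a) forces $\lambda_1 = (1,1,0)$ or $(0,-1,-1)$, with all other blocks zero. In either case $\mu = 1$. By (c) we may move this block to some position $j \ne 1$, which gives an element of $\Lambda$ of weight $2$. This contradiction proves the claim.

Let $c \coloneqq \sum_{\langle \omega,\lambda \rangle = \mu} C_\lambda$. Multiplying the $l$th column of $U_j$ by $e_{jl}$, for all $j,l$, multiplies $C_\lambda$ by $\prod e_{jl}^{2\lambda_{jl}}$. So the nonzero $C_\lambda$ are linearly independent, and $c \ne 0$.

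\emph{Step 3: Two real arcs.} We have finitely many nonzero functions $c$, at most two for each germ $F$. Fix a small real $u \ne 0$ such that no $c(u,\,\cdot\,)$ vanishes identically, and such that $F_0(u) \ne 0$ whenever the germ $F_0$ is nonzero. Call $U$ \emph{compatible} if $U_{j'} = \overline{U_j}$ whenever $\varphi_{j'}(u) = \overline{\varphi_j(u)}$. The compatible tuples are Zariski dense in $\mathrm{GL}_3(\C)^q$. Fix one for which every $c(u,U)$ is nonzero. Note that $U_1$ is real.

For $s > 0$ put
\[
D_1 = \diag(s^{-1}, \pm 1, s), \qquad D_j = \diag(s^{-2},1,s^2) \quad \text{for } j \ge 2,
\]
and let $x^\pm(s)$ be $s^7$ times the point given by \eqref{eq:sub}. By compatibility $x^\pm(s)$ is real, and $\lVert x^\pm(s) \rVert = O(s^5)$ as $s \to 0$. At both points $\sA_j \sB_j = s^{14} I$ for all $j$. By \eqref{eq:P} this means $P_0 = s^{14} I$ and $P_1 = \dots = P_{q-1} = 0$. Also $\det \sA = \pm s^{21} (\det U_1)^2$. Hence, for small $s$,
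\begin{equation}\label{eq:values}
f_\varphi(u,x^+(s)) = s^{14}, \qquad f_\varphi(u,x^-(s)) = 0.
\end{equation}

\emph{Step 4: No germ distinguishes the arcs.} Along either arc,
\[
F = F_0 + s^7 \widetilde F_1 + s^{14} \widetilde F_2 + O(s^{15}), \qquad d^\lambda = (\pm 1)^{\lambda_{12}} s^{-\langle \omega,\lambda \rangle}.
\]
The exponents of $s$ in the second term lie in $[5,9]$, and those in the third lie in $[10,18]$. If $F_0, \widetilde F_1, \widetilde F_2$ are all zero, then $s^{-14}F \to 0$ on both arcs. Otherwise take the first of them that is nonzero. By Steps 2 and 3, its contribution has the same nonzero leading term on the two arcs. Either this leading term dominates everything else, or $F = O(s^{15})$ on both arcs. In every case
\[
\lim_{s \to 0} s^{-14} F(u,x^+(s)) = \lim_{s \to 0} s^{-14} F(u,x^-(s)) \quad \text{in } [-\infty,\infty].
\]
Finite maxima and minima commute with these limits, so $f_\varphi$ satisfies the same equality. This contradicts \eqref{eq:values}.
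\end{proof}

\subsection{Monodromy}

We next determine what Theorem~\ref{thm:lower} demands of a network. Parts (i) and (ii) below use the method of \cite{Kho}, with the depth recorded. Part (iii) uses the theorem of Ax \cite{Ax}: if $a_1,\dots,a_r \in \C[[u]]$ are $\mathbb{Q}$-linearly independent modulo constants, then $\C(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ has transcendence degree at least $r+1$ over $\C$.

\begin{proposition}\label{prop:mono}
Let $\varphi$ be admissible with monodromy group $H$. Suppose a standard network of branching depth $k$ computes $f_\varphi$ near the origin.
\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
\item $H$ is solvable, of derived length at most $k$.
\item If the only branched gates are $y^{\pm 1/2}$, then $H$ is a $2$-group.
\item If the only analytic gates are $1/y$, $e^y$, and $\SoftPlus$, then $\varphi$ is a polynomial.
\end{enumerate}
\end{proposition}
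\begin{proof}
By Lemma~\ref{lem:form} and Theorem~\ref{thm:lower}, $\varphi$ lies in the field generated over $\C(u)$ by the Taylor coefficients of the germs $F_{ij}$. By the chain rule these coefficients are computed from $u$ using the gates and their derivatives. The derivatives of a single-valued gate are single-valued. Those of a branched gate $\sigma(y)$ are rational in $y$ and $\sigma(y)$, and those of $\SoftPlus(y)$ are rational in $e^y$. So $\varphi$ is a quotient of two germs computed from $u$ by a network without $\ReLU$, with complex constants, that has branching depth at most $k$ and obeys the restriction in (ii) or (iii) if the original does.

There is a countable set $Z \subseteq \C$ such that every node of this network continues analytically along every path in $\C \setminus Z$ that starts near $0$. To see this, assume it for a node $g$ and consider $\sigma(g)$. If $g$ is constant there is nothing to prove. Otherwise $g$ is a nonconstant holomorphic function on its Riemann surface, which is second countable. So it takes values in the countable singular set of $\sigma$ at only countably many points, and we add their projections to $Z$.

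Add to $Z$ the zeros of the discriminant of $m$. Choose a base point near $0$ outside $Z$ and let $\Gamma = \pi_1(\C \setminus Z)$. Analytic continuation maps $\Gamma$ onto $H$. Indeed every loop can be perturbed to avoid a countable set: make it polygonal with vertices outside $Z$, and replace each edge by one of uncountably many nearby circular arcs with the same endpoints.

We claim that the $j$th derived subgroup $\Gamma^{(j)}$ fixes every node of branching depth at most $j$. A subgroup that fixes some germs also fixes their sums, their products, and their images under single-valued gates. If it fixes $g$, then it acts on $\log g$ through a homomorphism to $2\pi i \mathbb{Z}$. Its commutator subgroup therefore fixes $\log g$ and all powers $g^c$. This proves the claim by induction. So $H^{(k)}$ fixes $\varphi$. A normal subgroup of a transitive permutation group that fixes a point is trivial, and (i) follows.

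For (ii), use instead the series $\Gamma_0 = \Gamma$ in which $\Gamma_{j+1}$ is generated by the squares in $\Gamma_j$. A subgroup fixing $g$ acts on $g^{\pm 1/2}$ by signs. As before, the corresponding series of $H$ reaches the trivial group. Its successive quotients have exponent at most two.

For (iii), $\varphi$ lies in a field obtained from $\C(u)$ in finitely many steps. Each step adjoins one member of a pair $(a,b)$ with $b = e^a$, the other member being present. Either it adjoins $b$, or it adjoins $a = \log b$ where $b - 1$ is an exponential adjoined earlier. At each stage let $Y$ be the field generated over $\C$ by the exponentials adjoined so far, so that every $b$ lies in $Y$. We claim that the current field is $Y(u,\ell_1,\dots,\ell_n)$ with $u,\ell_1,\dots,\ell_n$ algebraically independent over $Y$.

A step that raises the transcendence degree preserves the claim, by enlarging either $Y$ or the list of $\ell_i$. Let $(a_1,b_1),\dots,(a_r,b_r)$ be the pairs of all such steps so far. The current field has transcendence degree $r+1$. The $a_i$ are $\mathbb{Q}$-linearly independent modulo constants, since a dependence would make the last step involved algebraic. If the next step $(a,b)$ is algebraic, then Ax's theorem shows that $a$ is a constant plus a rational combination of the $a_i$. So $a$ is already in the field and a positive power of $b$ is in $Y$. Then $Y$ grows at most algebraically, and the claim again persists.

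As $\varphi$ is integral over $\C[u]$, the claim gives $\varphi \in Y[u]$. Substituting any complex number for the indeterminate $u$ gives a root of a monic complex polynomial, hence an element of $\C$. By interpolation $\varphi \in \C[u]$.
\end{proof}

\subsection{Normalization layers form a hierarchy}

Define
\[
\chi_0(u) \coloneqq u, \qquad \chi_{j+1} \coloneqq \tfrac12 \Bigl(\chi_j + \sqrt{\chi_j^2 + 4}\Bigr).
\]
The next lemma is a standard kind of computation for iterated maps; compare \cite{Odoni}.

\begin{lemma}\label{lem:tower}
For $k \ge 1$, the function $\chi_k$ is admissible of degree $2^k$, and its monodromy group has derived length at least $k$.
\end{lemma}
\begin{proof}
Let $\psi(w) = w - 1/w$, so that $\psi^{\circ k}(\chi_k) = u$. Write $\psi^{\circ k} = a/b$ in lowest terms, with $a$ monic of degree $2^k$ and $\deg b = 2^k - 1$. Take $m = a(w) - u\,b(w)$, which is irreducible over $\C$. The critical points of $\psi$ are $\pm i$, both simple, and $\psi^{\circ j}(\pm i) = \pm i c_j$, where $c_0 = 1$ and $c_{j+1} = c_j + 1/c_j$. So the critical values of $\psi^{\circ k}$ are the distinct nonzero numbers $\pm i c_1,\dots,\pm i c_k$. In particular $m(0,w)$ has distinct roots.

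The monodromy group $H_k$ acts on the binary tree of height $k$ formed by the iterated preimages of $u$ under $\psi$. It is transitive on the leaves and maps onto $H_{k-1}$. The only critical point of $\psi^{\circ k}$ above $ic_k$ is $i$. A loop around $ic_k$ therefore swaps one pair of sibling leaves and fixes the other leaves. By transitivity $H_k$ contains all such swaps, so by induction it is the full automorphism group of the tree. Thus $H_k \cong (H_{k-1} \times H_{k-1}) \rtimes \mathbb{Z}/2$. Its commutator subgroup lies in $H_{k-1} \times H_{k-1}$ and contains every $(g,g^{-1})$, so it maps onto $H_{k-1}$. The bound follows by induction.
\end{proof}

\begin{theorem}[Normalization hierarchy]\label{thm:main}
Let $k \ge 1$ and $\varepsilon > 0$. The spline $f_{\chi_k}$, in $12 \cdot 2^k + 1$ variables, has the following properties.
\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
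\item It is computed everywhere by an encoder on two tokens with $k$ normalization layers.
\item It is not computed, even near the origin, by any standard network of branching depth less than $k$.
\item It is not computed, even near the origin, by any network whose analytic gates are $1/y$, $e^y$, and $\SoftPlus$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (ii) and (iii) follow from Proposition~\ref{prop:mono} and Lemma~\ref{lem:tower}. For (i), suppose $u,x,\chi_j$ are among the entries of the current matrix, as they are for $j = 0$. Let $d = 12 \cdot 2^k + 3$ and $\kappa = \sqrt{(d\varepsilon + 2)/8}$. A pure encoder produces the $d \times 2$ matrix with columns
\[
(u,x,\chi_j,0), \qquad v = (\kappa \chi_j, -\kappa \chi_j, 1, -1, 0,\dots,0).
\]
We have $\bar v = 0$ and $\varepsilon + \var v = 2\kappa^2(\chi_j^2 + 4)/d$. So the third entry of $\LN(v)$ is $y = c\,(\chi_j^2+4)^{-1/2}$ with $c > 0$ constant.

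A head with constant keys and queries copies the $(3,2)$ entry of its input to position $(d,2)$ and returns zero elsewhere. The corresponding normalized block writes $y$ in position $(d,2)$ and leaves the other entries unchanged. Now
\[
\chi_{j+1} = \tfrac12 \bigl(\chi_j + (\chi_j^2+4)\, y/c\bigr)
\]
is a polynomial in the entries, so a pure encoder computes it. After $k$ rounds we have $\chi_k$, and a last pure encoder applies the function $G$ of Theorem~\ref{thm:upper}.
\end{proof}

For $k = 1$ this is the piecewise cubic example \eqref{eq:first}. Other choices of $\varphi$ give analogues for splines of the impossibility of doubling the cube and of solving the quintic.

\begin{corollary}\label{cor:abel}\hfill
\begin{enumerate}[label=\upshape{(\roman*)}, nosep]
\item There is a spline in $37$ variables that is computed by a network with a single cube root gate, but by no standard network whose branched gates are $y^{\pm 1/2}$.
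\item There is a spline in $61$ variables that belongs to $\mathcal{N}$ but is computed by no standard network.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i) take $\varphi = (u+2)^{1/3}$, with monodromy group $\mathbb{Z}/3$, and apply the gate to $\max(u,-1) + 2$. For (ii) let $\varphi$ be the real root of $w^5 + w = u$, a Nash function on $\R$. The polynomial $w^5 + w$ has four distinct critical values, so the monodromy group is transitive and generated by transpositions. It is therefore $S_5$. Now apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:mono}.
\end{proof}

A constant $\varphi$ gives a statement about weights. Irrational weights were known to be necessary for fitting data with a $\ReLU$-network of prescribed size \cite{Bert}. Here the size is unrestricted.

\begin{corollary}[Algebraic weights]
Let $\theta$ be a real algebraic integer. There is a spline, with pieces and partition given by integer polynomials, that is computed by a pure encoder with weights in a field $\Bbbk \subseteq \R$ if and only if $\theta \in \Bbbk$.
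\end{corollary}
\begin{proof}
Take $\varphi \equiv \theta$, with $m \in \mathbb{Z}[w]$ its minimal polynomial. The pieces of $f_\varphi$ are integral, and its partition can be defined over $\mathbb{Z}$ by quantifier elimination. If $\theta \in \Bbbk$, use Theorem~\ref{thm:upper} and Section~\ref{sec:pure}. For the converse use Lemma~\ref{lem:form} and Theorem~\ref{thm:lower} with $\K = \Bbbk(u)$.
\end{proof}

\section{Limits of smooth components}\label{sec:limits}

\subsection{Algebraic functions suffice}

Every admissible function is needed for some spline. Conversely, transcendental gates give no splines beyond those obtained locally from algebraic functions of several variables.

\begin{proposition}\label{prop:nash}
If a spline $f$ is computed near $a$ by a network with arbitrary analytic gates, then near $a$ it is a max--min of Nash germs.
\end{proposition}
\begin{proof}
Take $a = 0$ and write $f = \max_i \min_j F_{ij}$ by Lemma~\ref{lem:form}. Let $f = g_\Pi$ on the set $\Pi$ of its partition. The identity holds if and only if the finitely many set germs
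\[
\Pi \cap \{F_{ij} > g_\Pi \text{ for all } j\}, \qquad \Pi \cap \{F_{i,j(i)} < g_\Pi \text{ for all } i\}
\]
are empty, the first for all $\Pi$ and $i$, the second for all $\Pi$ and all maps $i \mapsto j(i)$.

Each germ has the form $\{p_1 > 0,\dots,p_r > 0,\ q_1 = \dots = q_s = 0\}$. By the Positivstellensatz for real analytic germs \cite[Chapter~VIII]{ABR}, it is empty if and only if there is an identity
\[
(p_1 \cdots p_r)^{2e} + \sum_{J \subseteq \{1,\dots,r\}} \sigma_J \prod_{j \in J} p_j + \sum_{l} c_l q_l = 0,
\]
with $c_l$ analytic and $\sigma_J$ sums of squares of analytic germs. Regard the $F_{ij}$, the $c_l$, and the squared germs as unknowns. These identities are then a finite polynomial system over $\R[x]$ with a power series solution. By Artin's approximation theorem \cite{Artin}, such a system has a solution in algebraic power series, that is, in Nash germs. For this solution the set germs are again empty.
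\end{proof}

This completes the proof of \eqref{eq:chain}, apart from its last inclusion. For that, use the function $f$ of \cite{LLR}. Their Lemma~4 takes the limit of $F(sx)/s^2$ for each entry $F$ of a max--min expression, and so uses only the Taylor expansion of $F$ to second order. It applies unchanged to analytic germs, and their Proposition~6 then shows that $f \notin \mathcal{N}$.

Regularity cannot be dropped. Suppose $\varepsilon = 0$ and $\LN$ is extended by $\LN(0) = 0$. Then normalizing $(y,-y,0,\dots,0)$ yields a fixed multiple of $\sgn y$. Every spline is a polynomial in $x$ and finitely many signs $\sgn \pi_i(x)$, so this discontinuous variant computes all splines.

\subsection{Three variables}

\begin{proposition}
Let $n \le 3$. A spline on $\R^n$ that is computed near every point by some network with analytic gates is a pure encoder.
\end{proposition}
\begin{proof}
We use the separating ideal $I = \langle \alpha,\beta \rangle$ of two points of the real spectrum of $\R[x]$. By Madden \cite{Madden}, $f$ is max-definable if and only if $f_\alpha - f_\beta \in I$ for all $\alpha,\beta$, where $f_\alpha$ is a piece representing $f$ at $\alpha$. Moreover $I$ is convex for both orderings, and if it is proper then its radical is the support of a common specialization of $\alpha$ and $\beta$. Lucas, Schaub, and Spivakovsky \cite[Corollary~3.8]{LSS} proved the membership for every spline when $I$ has height at most two.

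In the remaining case $\alpha$ and $\beta$ specialize to a point $a \in \R^3$, and $I$ contains $\delta = (\sum_i (x_i - a_i)^2)^N$ for some $N$. In the expression for $f$ near $a$ given by Lemma~\ref{lem:form}, replace each germ by a Taylor polynomial of high order. We get a max-definable $g$ with $\lvert f - g \rvert \le \delta$ near $a$, hence at $\alpha$ and $\beta$. By convexity $f_\alpha - g_\alpha$ and $f_\beta - g_\beta$ lie in $I$. So does $g_\alpha - g_\beta$, by Madden's criterion.
\end{proof}

\subsection{Curved hyperplane partitions}

The algebraic functions that detect the sign in Theorem~\ref{thm:upper} cannot be replaced by polynomials. We now show that an analytic \emph{factor} of a polynomial behaves better.

\begin{lemma}[Sign of a factor]\label{lem:factor}
Let $\ell$ be a real analytic germ at $0 \in \R^n$ with $\ell(0) = 0$ and $d\ell(0) \ne 0$. If $\ell$ divides the polynomial $N$, then $\lvert N \rvert \cdot \mathbf{1}_{\{\ell > 0\}}$ agrees near $0$ with a max-definable function.
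\end{lemma}
\begin{proof}
We may assume $N \ne 0$. Since $\ell$ is prime it divides an irreducible factor of $N$, so we may assume $N$ is irreducible. Choose linear coordinates $x = (x',z)$ in which $\partial \ell/\partial z > 0$ and $N$ is monic in $z$, up to a constant. Multiplying $\ell$ by a positive unit, we may take $\ell = z - \xi(x')$. Then $N = \ell Q$ with $Q \in \mathcal{O}[z]$, where $\mathcal{O}$ is the ring of real analytic germs in $x'$.

Let $\zeta$ be the class of $z$ in the field $\R(x')[z]/(N)$, and let $R$ be the integral closure of $\R[x']$ in this field. Choose module generators $v_1,\dots,v_r$ of $R$. With $z$ and $\tau$ as indeterminates, form the norm
\[
\mathrm{Nm}\Bigl(z - \zeta + \sum_l \tau_l v_l\Bigr) \in \R[x][\tau].
\]
Let $\mathfrak{b}_j \subseteq \R[x]$ be the ideal generated by its coefficients of degree $j$ in $\tau$.

The map $\R[x'] \to \mathcal{O}$ is regular, so $R \otimes \mathcal{O}$ is a normal ring \cite[\S 32]{Mat}, hence a product of normal domains. The factorization $N = \ell Q$ therefore splits it as $\mathcal{O} \times R'$. Over the analytic germs the coefficient ideals do not depend on the choice of generators, since two choices are related by linear substitutions in both directions. Use $(1,0)$ together with generators of $R'$. The norm becomes $(\ell + \tau_0) \Phi(x,\tau')$ with $\Phi(x,0) = Q$. Let $q_{jl}$ be the coefficients of $\Phi$ of degree $j$ in $\tau'$. We conclude that over the analytic germs
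\begin{equation}\label{eq:leibniz}
\mathfrak{b}_j \text{ is generated by all } \ell q_{jl} \text{ and all } q_{j-1,l}.
\end{equation}

Let $a_j = \max_l \lvert q_{jl} \rvert$, with $a_j = 0$ when there are no such coefficients. Thus $a_0 = \lvert Q \rvert$. Let $b_j$ be the largest absolute value of a polynomial generator of $\mathfrak{b}_j$, a max-definable function. By \eqref{eq:leibniz} there is $C > 0$ with $b_j \le C \max(\lvert \ell \rvert a_j, a_{j-1})$ near $0$. Put $\delta = 1/(4C)$. Express $\ell q_{jl}$ and $q_{jl}$ in the polynomial generators of $\mathfrak{b}_j$ and $\mathfrak{b}_{j+1}$ respectively, and freeze the analytic coefficients at $0$. This gives polynomials $p_{jl}, p'_{jl}$ with
\[
\lvert p_{jl} - \ell q_{jl} \rvert \le \delta b_j, \qquad \lvert p'_{jl} - q_{jl} \rvert \le \delta b_{j+1}
\]
near $0$. Define the max-definable function
\[
g \coloneqq \max_{j,l,\pm} \min\bigl(\pm p_{jl} - \delta b_j, \; \pm p'_{jl} - \delta b_{j+1}\bigr).
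\]
If $g > 0$, then some $\ell q_{jl}$ and $q_{jl}$ have the same strict sign, so $\ell > 0$. Conversely, at a point with $0 < \ell \le 1$, choose $j \ge 0$ maximizing $\ell^j a_j$. Then $a_{j-1} \le \ell a_j$, $\ell a_{j+1} \le a_j$, and $a_j \ge a_0$. So $b_j \le C \ell a_j$ and $b_{j+1} \le C a_j$. Choosing $l,\pm$ with $\pm q_{jl} = a_j$, we get $g \ge \ell a_j/2 \ge \lvert N \rvert/2$. Therefore $\lvert N \rvert \cdot \mathbf{1}_{\{\ell > 0\}} = \min(\lvert N \rvert, 2g^+)$ near $0$.
\end{proof}

\begin{theorem}[Pierce--Birkhoff for curved hyperplane partitions]\label{thm:curved}
Let $f$ be a spline on $\R^n$ and let $S \subseteq \R^n$ be compact. Suppose each point of $S$ has an analytic chart in which, for some finite arrangement of hyperplanes through the point, $f$ agrees on each chamber with a polynomial in the original variables. Then $f$ agrees on $S$ with a pure encoder.
\end{theorem}
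\begin{proof}
Work in a small ball of one chart, and let $\ell_1,\dots,\ell_b$ define the distinct hyperplanes. Write $g_C$ for the polynomial on the chamber $C$. If $C$ and $C'$ share a facet in $\{\ell_i = 0\}$, then the jump $g_C - g_{C'}$ vanishes on that facet, so it is divisible by $\ell_i$. Let $J_i$ be the sum of the absolute values of all such jumps. Let $\theta_i(C)$ be the sign of $\ell_i$ on $C$. By Lemma~\ref{lem:factor},
\[
F_C \coloneqq g_C + \sum_{i=1}^b J_i \cdot \mathbf{1}_{\{\theta_i(C) \ell_i < 0\}}
\]
agrees near the point with a max-definable function. It equals $f$ on $C$. Any other chamber $C'$ is reached from $C$ by crossing each separating hyperplane once, through facets, and crossing no other hyperplane. Hence $F_C \ge g_{C'}$ on $C'$. So $f = \min_C F_C$ on the chambers, and by continuity on a neighborhood of the point.

Now cover $S$ by finitely many Euclidean balls, with centers $a_l$ and radii $r_l$, such that $f$ equals a max-definable $f_l$ on the concentric ball of radius $2r_l$. For $M$ large,
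\[
f = \max_l \bigl(f_l - M(\lvert x - a_l \rvert^2 - r_l^2)^+\bigr) \quad \text{on } S. \qedhere
\]
\end{proof}

The hypothesis holds for every spline on the partition induced by $\pi_1,\dots,\pi_b$, provided that at each point of $S$ the vanishing $\pi_i$ have linearly independent gradients.

\section{Conclusion}

\subsection{Insights}

Computing a spline involves two tasks, evaluating its pieces and switching between them. The first needs only arithmetic. Theorems~\ref{thm:upper} and \ref{thm:lower} show that the second can need an arbitrary algebraic function, of which no trace remains in the pieces. A normalization layer supplies such a function. For exact representation, the number of normalization layers is thus a resource that cannot be traded for width, heads, or further attention layers.

\subsection{Recommendations}

Statements about what transformers represent exactly should specify whether normalization is present. Replacing it by $\tanh$, as in \cite{Zhu}, loses the splines of Theorem~\ref{thm:main}. This says nothing against such replacements in practice, since pure encoders approximate every continuous function on a compact set.

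Two questions are left open. We have shown that $\SoftMax$ does not help with the splines $f_{\chi_k}$, but not that it adds no splines at all. Also, our examples for $\mathcal{T}_{k-1} \subsetneq \mathcal{T}_k$ have a number of variables that grows with $k$, and we do not know whether the hierarchy is infinite in a fixed dimension.

\end{document}
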